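# Condensation of $\ell_2$ Regularized Network Embeddings as the Penalty Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

On large exchangeable graphs, the inner products of embeddings trained with a cross-entropy loss and an $\ell_2$ penalty of weight $\xi$ are described by a positive semi-definite kernel $K_\xi$. We ask what becomes of this kernel as $\xi\to0$. We prove that it always converges in measure, but that the limit need not be positive semi-definite. In that case part of the kernel condenses onto a vanishing fraction of the vertex pairs, the unpenalized population risk has no minimizer, and the norms and dimension of the embeddings diverge. For $\beta$-smooth models on $[0,1]$, the worst-case mean squared norm has order $\xi^{-1/(1+b)}$ and the worst-case excess risk in dimension $d$ has order $d^{-b}$, where $b=\min\{\beta,2\}$. Analytic graphons can attain the rates with $b=2$. For random walk sampling of smooth, sparse geometric graphs on the sphere $\mathbb S^m$, $m\ge2$, the squared norm is either $O(\log(1/\xi))$ or of order $\xi^{-m/(m+2)}$, and any sufficiently steep link function gives the second case. When the limit is singular only on the diagonal, we identify the leading constant.

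## 1 Introduction

Methods such as DeepWalk [4] and node2vec [5] fit a vector $\omega_i\in\mathbb R^d$ to each vertex of a graph $\mathcal G_n$ by taking gradient steps on random subsamples $S(\mathcal G_n)$. With weight decay, the function being minimized is
$$
\mathcal R_n(\omega)=\sum_{i\ne j}\mathbb P\big((i,j)\in S(\mathcal G_n)\mid\mathcal G_n\big)\,\ell(\langle\omega_i,\omega_j\rangle,a_{ij})+\xi\sum_i\mathbb P\big(i\in S(\mathcal G_n)\mid\mathcal G_n\big)\|\omega_i\|^2. \tag{1}
$$
Here $(a_{ij})$ is the adjacency matrix and $\ell(t,a)=\log(1+e^t)-at$ is the cross-entropy loss.

Davison [1] showed that, for graphs drawn from a graphon $W$, the population version of (1) is a trace-penalized problem over positive semi-definite kernels. Call its minimizer $K_\xi$. For the squared loss with uniform sampling, $K_\xi$ is obtained by soft-thresholding the eigenvalues of $W$. Removing the penalty then recovers the positive part of $W$, and smoother graphons need fewer dimensions. One might expect the cross-entropy loss to behave similarly, and the guarantees in [1, 2] assume that the population minimizers remain bounded and regular.

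We ask: *what lies at the end of the regularization path, and how large do the embeddings become on the way there?*

The answer can be seen in an example. Take uniform vertex sampling and the analytic graphon
$$
W(x,y)=\frac1{1+8\sin^2\pi(x-y)}-\frac1{10}. \tag{2}
$$
With the squared loss, the embeddings stay bounded and use $O(\log(1/\xi))$ dimensions. With the cross-entropy loss, we show that $K_\xi$ converges in measure to $-\log(8\sin^2\pi(x-y))$. This function has integral $-\log2$, whereas every kernel of inner products has non-negative integral. The missing mass sits in a band of width $\xi^{1/3}$ around the diagonal. Consequently every vertex has squared norm of order $\xi^{-1/3}$, and the embeddings span at least this order of dimensions.

The cause is the linear growth of $\ell$. A tall, thin ridge on the diagonal has finite cost, and it acts as a multiple of the identity operator. It can therefore pay to use such a ridge to lift the negative eigenvalues of the rest of the kernel. We call this *condensation*, by analogy with the Bose gas.

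We construct the limit for every model (Theorem 1) and find the exact worst-case rates in each smoothness class (Theorem 2). For random walk sampling of geometric graphs we prove a dichotomy and show that condensation is typical (Theorems 3 and 4). We then obtain a sharp constant (Theorem 5) and transfer the results to finite graphs (Theorem 6).

### 1.1 Related works

**Limits of learned embeddings:** The population risk is due to Davison and Austern [2], and its penalized form to Davison [1]. Davison, Morgan and Ward [3] obtain stronger guarantees for block models, where the limiting problem is finite dimensional and condensation cannot occur. Example (2) shows that the existence assertion of [1, Theorem 2] fails at zero penalty, a case attributed there to [2]. Existence for $\xi>0$ is unaffected.

**Expressiveness of inner products:** Okuno, Kim and Shimodaira [6] study the inability of inner products to approximate indefinite similarities, and [2, 3] show that heterophilous block structure can be lost entirely. The obstruction in [6] concerns $L^1$ approximation, and does not apply to the convergence in measure that training produces. Large norms can also result from fitting the individual edges of a finite graph [7, 8]. The effect studied here is already present in the population problem.

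**Singular measures and positive definite functions:** Singular parts are familiar in convex problems of linear growth [9], maximum entropy estimation [10] and covariance extension [11]. Our use of duality follows that tradition. The saturation at two derivatives parallels Korovkin's theorem for positive operators [12]. Theorem 4 adapts the interior regularity of positive definite functions on spheres [13, 14] to unbounded kernels. The extremal problem in Theorem 5 is a continuum form of the semidefinite relaxation of $k$-means [15], whose localized solutions on manifolds were studied in [16]. A related extremal problem appears in [17].

## 2 Framework and assumptions

The latent space $X$ is $[0,1]$ or a sphere $\mathbb S^m$, with its uniform probability measure. Unmarked integrals are over $X$ or $X^2$, and $\langle K,K'\rangle=\int KK'$ for kernels. We write $\sigma$ for the sigmoid function.

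**Assumption 1.** The symmetric functions $f_0,f_1$ on $X^2$ and the function $g$ on $X$ take values in $[M^{-1},M]$.

These are the sampling weights of non-edges, edges and vertices. Put $f=f_0+f_1$. Let $\mathcal Z$ be the set of kernels $K(x,y)=\langle\eta(x),\eta(y)\rangle$ with $\eta\in L^2(X;\ell_2)$, and let $\mathcal Z_d$ be the subset with $\eta$ valued in $\mathbb R^d$. The population risk and penalty of [1] are
$$
\mathcal I[K]=\int f_1\,\ell(K,1)+f_0\,\ell(K,0),\qquad \mathcal I^{\rm reg}[K]=\int g\,\|\eta\|^2 .
$$
For $\xi>0$, the function $\mathcal I+\xi\mathcal I^{\rm reg}$ has a unique minimizer $K_\xi\in\mathcal Z$. We study
$$
V(\xi)=\inf_{\mathcal Z}\{\mathcal I+\xi\mathcal I^{\rm reg}\},\qquad V_d=\inf_{\mathcal Z_d}\mathcal I,\qquad T(\xi)=\mathcal I^{\rm reg}[K_\xi].
$$
Thus $T(\xi)$ is the weighted mean squared norm of the embeddings. The excess risk is $\mathcal E[K]=\mathcal I[K]-V(0)$, and a sequence in $\mathcal Z$ is *minimizing* if its excess risk tends to zero. For symmetric $K\in L^1$, we write $K\succeq0$ if $\langle K,u\otimes u\rangle\ge0$ for all bounded $u$.

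The next assumption connects these objects to (1), and is used only in Theorem 6.

**Assumption 2.** The latent variables $\lambda_i$ are i.i.d. uniform on $X$. Given these, edges appear independently with probabilities $\rho_nW(\lambda_i,\lambda_j)$, where $\rho_n\le1$ and $M^{-1}\le W\le1-M^{-1}$. Up to uniform factors $1+O_p(s_n)$, the two sampling probabilities in (1) equal $n^{-2}\pi_{ij}$ and $n^{-1}g(\lambda_i)$, where
$$
\pi_{ij}=\Big(a_{ij}\frac{f_1}{\rho_nW}+(1-a_{ij})\frac{f_0}{1-\rho_nW}\Big)(\lambda_i,\lambda_j).
$$

By [1, Lemma 1], uniform vertex sampling with $\rho_n=1$ satisfies this with $s_n=1/n$. After rescaling the risk and $\xi$, its weights are $f_1=W$, $f_0=1-W$ and $g=1$.

By [1, Lemma 3], the random walk sampler with window one and unigram negative sampling satisfies it when $\rho_n\to0$, with $s_n=\rho_n+(\log n/n\rho_n)^{1/2}$. If $\int W(x,y)\,dy$ is constant, then $f_1$ is proportional to $W$, while $f_0$ and $g$ are constant. For geometric graphs this gives the following model, where $\theta$ denotes the angle between two points.

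**Assumption 3.** We have $X=\mathbb S^m$ with $m\ge2$, $f_0\equiv L$ and $g\equiv1$. The weight $f_1$ is a function of $\theta\in[0,\pi]$ with finitely many discontinuities.

**Remark 1.** Hilbert's curve, followed by the quantile functions of spherical coordinates, is a measure-preserving Hölder map from $[0,1]$ onto $\mathbb S^m$. Smooth spherical models are therefore Hölder graphons of the kind treated in [1].

## 3 Theoretical results

Assumption 1 is in force throughout. Asymptotic statements refer to $\xi\to0$ or $d\to\infty$ for a fixed model. Proofs are given in the appendices.

### 3.1 The end of the regularization path

**Theorem 1.** *There is a kernel $K_0\in L^1$ to which every minimizing sequence converges in measure. In particular, $K_\xi\to K_0$ in measure. For every $\xi>0$,*
$$
T(\xi)/(3M^3)\le\operatorname{rank}K_\xi\le M^4\xi^{-2}.
$$
*Moreover, exactly one of the following holds.*

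*a) $K_0\succeq0$, and $K_0$ is the unique minimizer of $\mathcal I$ among integrable positive semi-definite kernels.*

*b) $K_0\not\succeq0$, there is no such minimizer, no minimizing sequence is uniformly integrable, and $T(\xi)\to\infty$.*

In case b) we say that the model **condenses**. The uniform boundedness hypothesis of [1] then fails along every sequence of penalties tending to zero.

We next determine how fast the divergence can be. Here $C^\beta$ is the usual Hölder class, with $\beta=1$ meaning Lipschitz.

**Theorem 2.** *Let $X=[0,1]$, $f_0,f_1\in C^\beta$ and $b=\min\{\beta,2\}$. Then*
$$
T(\xi)=O\big(\xi^{-1/(1+b)}\big),\qquad V_d-V(0)=O(d^{-b}).
$$
*For each $b\in(0,2]$, both orders are attained under uniform vertex sampling by*
$$
W(x,y)=\frac1{1+e^\tau|2\sin\pi(x-y)|^b}-t,\qquad \tau>0,\quad 0<t<\frac1{1+2^be^\tau}. \tag{3}
$$
*This model condenses, with $K_0=-\tau-b\log|2\sin\pi(x-y)|$.*

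The graphon (3) belongs to $C^b$ and is analytic when $b=2$. Smoothness beyond two derivatives therefore does not improve the worst-case rates. Example (2) is the case $b=2$, $\tau=\log2$, $t=1/10$. The upper bounds need no assumption on the minimizers.

### 3.2 Random walk sampling of geometric graphs

For smooth geometric models, no growth rate between a logarithm and one particular power is possible.

**Theorem 3.** *Suppose that Assumption 3 holds and $f_1$ is twice continuously differentiable on $X^2$. If the model does not condense, then $T(\xi)=O(\log(1/\xi))$. If it condenses, then*
$$
T(\xi)\asymp\xi^{-m/(m+2)},\qquad V_d-V(0)\asymp d^{-2/m}.
$$

The next result gives a condition for condensation which can be read from the link function. It also describes the limit in high dimension.

**Theorem 4.** *Suppose that Assumption 3 holds.*

*i) For each $\delta>0$ there is a constant $C(M,\delta)$, independent of $m$, such that the model condenses whenever*
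$$
|f_1(\theta)-f_1(\theta')|>C(M,\delta)\,|\theta-\theta'|^{1/4}
$$
*for some continuity points $\theta,\theta'\in[\delta,\pi-\delta]$.*

*ii) There is a number $\gamma_0\in[0,L-c(M)]$, where $c(M)>0$, such that*
$$
\Big\|\sigma(K_0)-\frac{f_1+\gamma_0}{f_1+L}\Big\|_{L^2}\le(m+1)^{-1/2}.
$$

By part i), all of the following condense:

- every threshold model with $W=p$ for $\theta<r$ and $W=q$ otherwise, where $p\ne q$ are positive and $0<r<\pi$;
- an open dense set of continuous positive link functions in the uniform norm, which includes polynomials in $\cos\theta$ and hence graphons of finite rank;
- $W=\psi(\sqrt m\langle x,y\rangle)$ for all large $m$, if $\psi$ is continuous, non-constant, bounded and bounded away from zero.

In the last family, part ii) says that the learned scores approach a strictly increasing function of the true link probability. This holds even for decreasing $\psi$. Ordinary inner products can therefore learn heterophilous geometry, in contrast with the block models of [2, 3], at the price of diverging norms and dimension.

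### 3.3 The size of the condensate

Define
$$
G_m=\inf_\phi\ \phi(0)^{2/m}\int_{\mathbb R^m}|z|^2\phi(z)\,dz,
$$
where $\phi$ ranges over continuous, positive definite probability densities. Without positive definiteness, the infimum is the value for the uniform density on a ball, so $G_m>0$. Gaussians give $G_m\le m/(2\pi)$. For instance, $1/12\le G_1\le1/(2\pi)$.

**Theorem 5.** *Consider either the model (3) with $b=2$, viewed on $\mathbb S^1$, or a condensing model from Theorem 3 in which $K_0$ is bounded on $\{\theta\ge\delta\}$ for every $\delta>0$. Let $-\tau$ be the smallest eigenvalue of $K_0$. Then $K_\xi$ converges weakly, as a measure, to $K_0$ plus a uniform mass $\tau$ on the diagonal. The limit*
$$
\kappa=\lim_{\theta\to0}\theta^{-2}f(\theta)\,\sigma(-K_0(\theta))
$$
*exists in $(0,\infty)$, and, with $|\mathbb S^m|$ denoting surface area,*
$$
T(\xi)\sim\tau\left(\frac{2\kappa\,|\mathbb S^m|^{2/m}G_m}{m\,\xi}\right)^{m/(m+2)}.
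$$

For example (2), this reads $T(\xi)\sim(\log2)(16\pi^2G_1/\xi)^{1/3}$. Remark 2 in Appendix E gives random walk examples.

### 3.4 Guarantees on finite graphs

**Theorem 6.** *Suppose that Assumption 2 holds, and put $r_n=s_n+(\log n/n\rho_n)^{1/2}+n^{-1/6}$. Let $\xi_n\to0$ with $r_n/\xi_n\to0$, and let $d\ge M^4\xi_n^{-2}$. Any minimizers $\widehat\omega$ of (1) over $(\mathbb R^d)^n$ satisfy*
$$
\frac1{n^2}\sum_{i\ne j}\big(\sigma(\langle\widehat\omega_i,\widehat\omega_j\rangle)-\sigma(K_0(\lambda_i,\lambda_j))\big)^2=o_p(1).
$$
*Write $\widehat T=n^{-1}\sum_ig(\lambda_i)\|\widehat\omega_i\|^2$. For each $\epsilon\in(0,1)$, with probability tending to one,*
$$
(1-\epsilon)T\big((1+\epsilon)\xi_n\big)-\epsilon\le\widehat T\le(1+\epsilon)T\big((1-\epsilon)\xi_n\big)+\epsilon .
$$
*If also $\rho_n=O(\xi_n)$, then with probability tending to one the $\widehat\omega_i$ span at least $c\widehat T$ dimensions, for a constant $c>0$.*

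The growth rates of $T$ in Theorems 2 and 3, and the constant in Theorem 5, thus hold for the learned vectors themselves. For the random walk sampler the last condition is automatic, since $s_n\ge\rho_n$.

## 4 Conclusion

Under the cross-entropy loss, weight decay can be necessary for the population problem to have a solution at all. In the smooth condensing models above, it sets the width of a singular ridge. That width determines the length of the embeddings and forces their dimension to grow.

Several questions remain. We determine the order of $T(\xi)$ and of the excess risk in dimension $d$, but only bound the exact rank of $K_\xi$. We do not evaluate $G_m$. Theorem 5 excludes singularities away from the diagonal, although Theorem 3 allows them. Finally, our results concern global minimizers with one vector per vertex, and we have not tested how visible the effect is on real networks.

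## A Proof of Theorem 1

Let $h$ be binary entropy and $\operatorname{kl}$ the Bernoulli relative entropy, so that $\operatorname{kl}(q,p)\ge2(q-p)^2$. For $q\in(0,1)$,
$$
\ell(t,a)=h(q)+\operatorname{kl}(q,\sigma(t))+(q-a)t. \tag{4}
$$
Given a kernel $K_*$, put $\Gamma_*=f\sigma(K_*)-f_1$. Integrating (4) gives, for all $K\in L^1$,
$$
\mathcal I[K]=\int fh(\sigma(K_*))+\int f\operatorname{kl}(\sigma(K_*),\sigma(K))+\langle\Gamma_*,K\rangle. \tag{5}
$$
Note also that $\|K\|_1\le M\mathcal I[K]$ and that $\mathcal I$ is $M$-Lipschitz on $L^1$. Averaging over finite partitions shows that every integrable $K\succeq0$ is an $L^1$ limit of bounded, finite rank elements of $\mathcal Z$. Hence $V(0)$ is also the infimum of $\mathcal I$ over all integrable $K\succeq0$.

**Step 1: Positive penalties.** The penalized objective is strictly convex and weakly lower semi-continuous on $L^2$, with bounded sublevel sets. So $K_\xi$ exists and is unique. Put $\Gamma_\xi=f\sigma(K_\xi)-f_1$. Differentiating along $K_\xi+tK$ and along $tK_\xi$ gives
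$$
\langle\Gamma_\xi,K\rangle\ge-\xi\,\mathcal I^{\rm reg}[K]\quad(K\in\mathcal Z),\qquad\text{with equality at }K_\xi. \tag{6}
$$
By (5), it follows that $\int fh(\sigma(K_\xi))=V(\xi)$.

By (6), the operator with kernel $\Gamma_\xi/\sqrt{g\otimes g}$ is bounded below by $-\xi$, and equals $-\xi$ on the range of the operator with kernel $\sqrt{g\otimes g}\,K_\xi$. Its Hilbert–Schmidt norm is at most $M^2$. This proves the upper bound on the rank.

Now set the minimizing map $\eta_\xi$ to zero on a set $A$. The affected pairs then cost at most $4M|A|\log2$. Since the objective cannot decrease and $A$ is arbitrary,
$$
\int|K_\xi(x,y)|\,dy+\xi\|\eta_\xi(x)\|^2\le3M^2\quad\text{for a.e. }x. \tag{7}
$$
By Schur's test, the eigenvalues of $K_\xi$ are at most $3M^2$. Their sum is at least $T(\xi)/M$, which proves the lower bound on the rank.

**Step 2: The limit.** For $0<\zeta<\xi$, equations (5) and (6) give
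$$
\int f\operatorname{kl}(\sigma(K_\zeta),\sigma(K_\xi))\le V(\xi)-V(\zeta).
$$
Since $V(\xi)\downarrow V(0)$, the functions $\sigma(K_\xi)$ converge in $L^2$. By (7) and Fatou's lemma, the limit is $\sigma(K_0)$ for some $K_0\in L^1$.

From now on write $\Gamma=\Gamma_0=f\sigma(K_0)-f_1$. Passing to the limit gives $\Gamma\succeq0$ and $\int fh(\sigma(K_0))=V(0)$. Therefore
$$
\mathcal E[K]=\int f\operatorname{kl}(\sigma(K_0),\sigma(K))+\langle\Gamma,K\rangle\qquad(K\in L^1). \tag{8}
$$
Both terms are non-negative when $K\succeq0$. Hence every minimizing sequence converges in measure to $K_0$, and any minimizer equals $K_0$.

**Step 3: The alternatives.** Fatou's lemma gives $\mathcal I[K_0]\le V(0)$, so $K_0$ is a minimizer if $K_0\succeq0$. A uniformly integrable minimizing sequence converges in $L^1$, which forces $K_0\succeq0$. This applies to any sequence $K_{\xi_j}$ with $\xi_j\to0$ and $T(\xi_j)$ bounded, since $\|K_\xi\|_2\le MT(\xi)$. ∎

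## B Additional lemmata

Decompose $K=K^\circ+K^+-K^-$, where $K^\pm=(\pm K-|K_0|-2)_+$. Then $|K^\circ|\le|K_0|+2$. By dominated convergence, $K_j^\circ\to K_0$ in $L^1$ along any minimizing sequence.

**Lemma 1.** *For $K\in\mathcal Z$,*
$$
\int(f_0-\Gamma)K^++\int(f_1+\Gamma)K^-+\langle\Gamma,K\rangle\le\mathcal E[K],
$$
*and all three terms are non-negative.*

*Proof.* With $q=\sigma(K_0)$, we have $f_0-\Gamma=f(1-q)$ and $f_1+\Gamma=fq$. The derivative of $t\mapsto\operatorname{kl}(q,\sigma(t))$ is $\sigma(t)-q\ge1-q-e^{-t}$. Integrating from $t_0=-\log(1-q)\le|K_0|+1$ gives
$$
\operatorname{kl}(q,\sigma(t))\ge(1-q)(t-t_0-1)\qquad(t\ge t_0).
$$
The negative side is symmetric. Substitute both bounds into (8). ∎

We recall some standard facts about zonal kernels, meaning kernels on $\mathbb S^m$ that depend only on $\theta$ [13, 18]. Let $\nu$ be the law of $\theta$. The normalized Gegenbauer polynomials are
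$$
P_k(\theta)=\mathbb E(\cos\theta+iU\sin\theta)^k, \tag{9}
$$
where $U$ is a coordinate of a uniform point on $\mathbb S^{m-1}$.

A zonal $K\in L^1$ has eigenvalues $\widehat K(k)=\int P_kK\,d\nu$, which tend to zero. We use the same notation for measures on $[0,\pi]$. The multiplicities $N_k=\|P_k\|_2^{-2}$ satisfy $\sum_{k\le N}N_k\asymp N^m$, and $N_k\ge m+1$ for $k\ge1$. We have $K\succeq0$ if and only if $\widehat K\ge0$. If such a $K$ is continuous, it lies in $\mathcal Z$ and has trace $K(0)=\sum_kN_k\widehat K(k)$. When the weights are zonal and $g\equiv1$, uniqueness makes $K_\xi$, $K_0$ and $\Gamma$ zonal.

Let $J_N$ be the convolution square of the Jackson density proportional to $(\sin(N\theta/2)/\sin(\theta/2))^{2m+4}$. It is a probability density and a polynomial of degree $O(N)$, with $0\le\widehat J_N\le1$ and $\int\theta^2J_N=O(N^{-2})$.

For zonal $C^2$ weights, Taylor's theorem gives $|J_N*f_a-f_a|\le CN^{-2}$, because the linear term averages to zero. Jensen's inequality then gives, for zonal $K\in L^1$,
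$$
\mathcal I[J_N*K]\le(1+CN^{-2})\,\mathcal I[K]. \tag{10}
$$
For arbitrary weights, we also have
$$
\mathcal I[K+\Phi]\le\mathcal I[K]+\langle f_0,\Phi\rangle\qquad\text{if }\Phi\ge0\text{ pointwise}. \tag{11}
$$

**Lemma 2.** *Let the weights be continuous and zonal, and let $K_*\in L^1$ be zonal. Suppose that $\Gamma_*\succeq0$, and that $\widehat K_*\ge-\tau$ and $\langle\Gamma_*,K_*\rangle=-\tau f_0(0)$ for some $\tau\ge0$. Then $K_0=K_*$.*

*Proof.* By (5), $\mathcal I\ge H:=\int fh(\sigma(K_*))$ on $\mathcal Z$. The kernels $J_N*K_*+\tau J_N$ lie in $\mathcal Z$. By (11), their limiting risk is at most $\mathcal I[K_*]+\tau f_0(0)=H$. They are therefore minimizing, and they converge in measure to $K_*$. ∎

**Lemma 3.** *Let $X=\mathbb S^m$ and $b>0$. Suppose that:*

*i) for each $N$, some $K\in\mathcal Z$ has rank and penalty $O(N^m)$ and excess risk $O(N^{-b})$;*

*ii) $f_0-\Gamma\ge c\sin^b\theta$ for some $c>0$;*

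*iii) no minimizing sequence has $\int K_j^+\to0$.*

*Then*
$$
T(\xi)\asymp\xi^{-m/(m+b)},\qquad V(\xi)-V(0)\asymp\xi^{b/(m+b)},\qquad V_d-V(0)\asymp d^{-b/m}.
$$
*The upper bounds need only i), and hold on any latent space.*

*Proof.* By i),
$$
\mathcal E[K_\xi]+\xi T(\xi)=V(\xi)-V(0)\le C\min_N(N^{-b}+\xi N^m)\le C\xi^{b/(m+b)}.
$$
Taking $N\asymp d^{1/m}$ gives the remaining upper bound.

For the lower bounds, note that iii) implies $\mathcal E>0$ on $\mathcal Z$. We claim that, for some $c>0$,
$$
\mathcal E[K]\le c\quad\Longrightarrow\quad\big|\{x:\|\eta(x)\|^2\ge c\,\mathcal E[K]^{-m/b}\}\big|\ge c. \tag{12}
$$
Otherwise there are $K_j$ with $e_j=\mathcal E[K_j]\le1/j$ such that $A_j=\{\|\eta_j\|^2<j^{-1}e_j^{-m/b}\}$ has measure at least $1-1/j$. The kernels $\widetilde K_j=K_j1_{A_j\times A_j}$ are still minimizing, since $\mathcal I[\widetilde K_j]\le\mathcal I[K_j]+C/j$.

Put $u_j=j^{1/(2m)}e_j^{1/b}$. The set $\{\sin\theta\le u_j\}$ has measure $O(u_j^m)$. Use the norm bound on this set, and ii) with Lemma 1 on its complement, to obtain
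$$
\int\widetilde K_j^+\le Cu_j^mj^{-1}e_j^{-m/b}+Ce_ju_j^{-b}=Cj^{-1/2}+Cj^{-b/(2m)}.
$$
This contradicts iii) and proves (12).

Applying (12) to $K_\xi$ gives the lower bounds on $T$ and $V$. For $K\in\mathcal Z_d$, put $\Sigma=\int\eta\eta^{\mathsf T}/\|\eta\|$, with the integrand zero where $\eta=0$. Then
$$
\Big(\int\|\eta\|\Big)^2=(\operatorname{tr}\Sigma)^2\le d\operatorname{tr}\Sigma^2\le d\,\|K\|_1 .
$$
When $\mathcal E[K]\le c$, the norm $\|K\|_1$ is bounded, so (12) gives $\mathcal E[K]^{-m/b}\le Cd$. ∎

## C Proof of Theorem 2

**Step 1: Bounding from above.** Using the circle's Jackson density, define
$$
P(x,x')=\tfrac12J_N(\pi(x-x'))+\tfrac12J_N(\pi(x+x')).
$$
This is a symmetric Markov kernel on $[0,1]$ with rank and supremum $O(N)$. By (7), the kernel $K'=(P\otimes P)K_\xi\in\mathcal Z$ has rank and penalty $O(N)$, uniformly in $\xi$.

A step of $P$ adds a symmetric variable $Z$ with $\mathbb EZ^2=O(N^{-2})$, and then reflects into $[0,1]$. The displacement has size at most $|Z|$, and equals $Z$ unless $|Z|>\min\{x,1-x\}$. Its mean $D(x)$ therefore satisfies $\int|D|\le4\mathbb EZ^2$. The Hölder condition, together with Taylor's theorem if $b>1$, gives
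$$
|(P\otimes P)f_a-f_a|(x,y)\le C\big(N^{-b}+|D(x)|+|D(y)|\big).
$$
Jensen's inequality and the row bound (7) now give $\mathcal I[K']\le\mathcal I[K_\xi]+CN^{-b}$. Choosing $\xi$ small verifies condition i) of Lemma 3 with $m=1$.

**Step 2: The example.** Identify $[0,1]$ with $\mathbb S^1$, and let
$$
K_*=-\tau-b\log|2\sin(\theta/2)|=-\tau+b\sum_{k\ge1}\frac{\cos k\theta}k .
$$
Then $\sigma(K_*)=W+t$, so $\Gamma_*\equiv t=f_0(0)$. Lemma 2 gives $K_0=K_*$. The model condenses because $\int K_0=-\tau<0$.

The function $f_0-\Gamma=\sigma(-K_0)$ satisfies condition ii) of Lemma 3. Since $f_1+\Gamma\ge t$, Lemma 1 gives $\int K_j^-\to0$ along every minimizing sequence. If also $\int K_j^+\to0$, then $K_j\to K_0$ in $L^1$, contradicting condensation. So iii) holds, and Lemma 3 applies. ∎

## D Proofs of Theorems 3 and 4

Until the proof of Theorem 3, constants depend only on $M$ and, where indicated, on $\delta$.

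Represent $U$ in (9) by normalizing a Gaussian vector. Since $m\ge2$, discarding all but two coordinates gives $U^2\le\cos^2\varphi$ for a uniform angle $\varphi$. Hence, for $k\ge1$,
$$
|P_k(\theta)|\le\mathbb E(1-\sin^2\varphi\sin^2\theta)^{k/2}\le\min\Big\{1-\frac{\sin^2\theta}4,\ \frac C{\sqrt k\sin\theta}\Big\}. \tag{13}
$$
Formula (9) also gives $|P_k'|\le k$. Interpolating between these bounds yields
$$
|P_k(\theta)-P_k(\theta')|\le C_\delta\,k^{-1/8}|\theta-\theta'|^{1/4}\qquad\text{on }[\delta,\pi-\delta]. \tag{14}
$$

The Poisson kernel $\Pi_r=\sum_kN_kr^kP_k$ is a probability density for $0<r<1$. Put $\gamma_k=N_k\widehat\Gamma(k)\ge0$. Since $\Gamma\le L$, we have $\sum_k\gamma_kr^k=\int\Pi_r\Gamma\le L$. Thus $\sum_k\gamma_k\le L$, and $\Gamma=\sum_k\gamma_kP_k$ is continuous.

Since $\|K_0\|_1\le3M^2$, Markov's inequality gives $L-\gamma_0=\int f\sigma(-K_0)\ge c(M)$. By (13),
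$$
L-\Gamma\ge\tfrac14(L-\gamma_0)\sin^2\theta,\qquad K_0=\log\frac{f_1+\Gamma}{L-\Gamma}\le C+2\log\frac1{\sin\theta}. \tag{15}
$$

**Lemma 4.** *Let $\mathsf K$ be a finite signed measure on $[0,\pi]$ with $\widehat{\mathsf K}\ge0$ and $\mathsf K\le K_0\nu$. Then*
$$
\sum_{k\le N}N_k\widehat{\mathsf K}(k)\le C\log N\qquad(N\ge2).
$$
*Moreover, $\mathsf K$ has a density with respect to $\nu$, whose supremum and $\frac14$-Hölder constant on $[\delta,\pi-\delta]$ are at most $C_\delta$.*

*Proof.* Fix a pole $e$. The function $u(x)=\log\operatorname{dist}(x,\mathbb Re)$ is subharmonic on $\mathbb R^{m+1}$, because $m\ge2$. In the unit ball, it is therefore at most the Poisson integral of its boundary values $\log\sin\theta$. Averaging this inequality over the sphere of radius $(1-r)/2$ about $re$ gives
$$
\int\Pi_r\log\sin\theta\,d\nu\ge\log\frac{1-r}2+\int\log\sin\theta\,d\nu\ge\log\frac{1-r}4 .
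$$
The last step uses the Gaussian comparison above and $\mathbb E\log|\sin\varphi|=-\log2$.

Put $c_k=N_k\widehat{\mathsf K}(k)$. By (15),
$$
\sum_kc_kr^k=\int\Pi_r\,d\mathsf K\le C+2\log\frac4{1-r}.
$$
Taking $r=1-1/N$ proves the first claim. Summing over dyadic ranges then gives $\sum_{k\ge1}c_kk^{-1/8}\le C$.

Since $1/\sin\theta$ is $\nu$-integrable, (13) shows that $\sum_kc_kP_k$ converges in $L^1(\nu)$. The sum has the same coefficients as $\mathsf K$, so it is its density. The stated bounds follow from (13) and (14). ∎

*Proof of Theorem 4.* Suppose that $K_0\succeq0$. Apply Lemma 4 to $K_0\nu$, and apply (14) to the series for $\Gamma$. Both functions are bounded and $\frac14$-Hölder on $[\delta,\pi-\delta]$, with constants $C_\delta$. The same is then true of $e^{K_0}(L-\Gamma)-\Gamma$, which equals $f_1$ almost everywhere, and hence at its continuity points. This proves i).

For ii), use $\sigma(K_0)=(f_1+\Gamma)/(f_1+L)$ together with
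$$
\|\Gamma-\gamma_0\|_2^2=\sum_{k\ge1}\gamma_k^2/N_k\le L^2/(m+1). \qquad ∎
$$

*Proof of Theorem 3.* Suppose first that $K_0\succeq0$. By (10) and Lemma 4, the kernel $J_N*K_0$ has excess risk $O(N^{-2})$ and trace $O(\log N)$. Taking $N\asymp\xi^{-1/2}$ gives
$$
\xi T(\xi)\le V(\xi)-V(0)=O(\xi\log(1/\xi)).
$$

Now suppose that the model condenses. We verify the conditions of Lemma 3 with $b=2$. Condition i) follows by applying (10) to $K_\xi$ for small $\xi$, and ii) follows from (15).

For iii), suppose that a minimizing sequence has $\int K_j^+\to0$. Push the measures with densities $K_j$ forward under $\theta$. A subsequence converges weakly to $\mathsf K=K_0\nu-\mathsf N$, where $\mathsf N\ge0$ and $\widehat{\mathsf K}\ge0$.

By Lemma 1, $\mathsf N$ vanishes on the open set where $f_1+\Gamma$ is continuous and positive. That set has full $\nu$-measure, so $\mathsf N$ is singular. By Lemma 4, $\mathsf N$ is also absolutely continuous, and so it is zero. Thus $\widehat K_0\ge0$, a contradiction. ∎

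## E Proof of Theorem 5

Put $\epsilon=\xi^{1/(m+2)}$.

**Step 1: The weak limit.** In both settings, $\Gamma=\sum_k\gamma_kP_k$ with summable non-negative coefficients. The functions $f_0-\Gamma$ and $f_1+\Gamma$ are continuous, and are positive on $(0,\pi]$. By Lemma 1, every weak limit point of $K_\xi\nu$ has the form $K_0\nu+\tau'\delta_0$, where
$$
\widehat K_0(k)+\tau'\ge0,\qquad\sum_k\gamma_k\big(\widehat K_0(k)+\tau'\big)=0.
$$
Condensation forces $\tau'>0$, so Lemma 1 gives $\Gamma(0)=f_0(0)$. In particular $\Gamma\ne0$, and the display shows that $\tau'=-\min_k\widehat K_0(k)=\tau$. This proves weak convergence.

Since $\widehat K_0(k)\to0$, only finitely many $\gamma_k$ are non-zero. Under Assumption 3, $\Gamma$ is non-constant because $\gamma_0<L=\Gamma(0)$. Hence $f_0-\Gamma\sim\kappa\theta^2$, with
$$
\kappa=\sum_k\gamma_k\frac{k(k+m-1)}{2m}>0.
$$
For (3), the same expansion holds with $\kappa=e^\tau$. In either case,
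$$
f_0-\Gamma\ge c\theta^2,\qquad f_1+\Gamma\ge c,\qquad\mathcal I[K_0]=V(0)-\tau f_0(0), \tag{16}
$$
where the last identity uses (8).

Optimizing over dilations of the densities in the definition of $G_m$ gives
$$
\Lambda:=\inf_\phi\Big\{|\mathbb S^m|\phi(0)+\kappa\int|z|^2\phi\,dz\Big\}=\frac{m+2}2\Big(\frac{2\kappa|\mathbb S^m|^{2/m}G_m}m\Big)^{m/(m+2)} .
$$
We will show that $V(\xi)-V(0)\sim\tau\Lambda\epsilon^2$.

**Step 2: Bounding from below.** By Lemma 3, $\mathcal E[K_\xi]=O(\epsilon^2)$ and $|K_\xi|\le T(\xi)=O(\epsilon^{-m})$. The functions
$$
\phi_\epsilon(z)=\epsilon^mK_\xi(\epsilon|z|)/|\mathbb S^m|,\qquad|z|\le\pi/\epsilon,
$$
extended by zero, are therefore uniformly bounded. From any sequence $\epsilon\to0$, extract a subsequence along which they converge weak-* to some $\phi$.

Transplant $u\in C_c(\mathbb R^m)$ to the sphere at scale $\epsilon$, and test $K_\xi\succeq0$ against it. Integrating the second variable in normal coordinates about the first gives $\int\phi_\epsilon A_\epsilon\ge0$. Here $A_\epsilon$ converges uniformly, with bounded supports, to the autocorrelation of $u$. Hence $\phi$ is positive definite. Being bounded, it has a continuous version, and
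$$
|\mathbb S^m|\phi(0)\le\liminf\epsilon^mT(\xi).
$$

On $\{\theta\le R\epsilon\}$, the $L^1$ norms of $K_\xi^\circ$ and $K_\xi^-$ tend to zero. So $\phi$ is also the local weak limit of the rescaled $K_\xi^+$, and $\phi\ge0$. We have $\int K_\xi^+\to\tau$, while Lemma 1 and (16) give $\int_{\theta>R\epsilon}K_\xi^+\le CR^{-2}$. Thus $\int\phi=\tau$. Lemma 1 also gives
$$
\liminf\epsilon^{-2}\mathcal E[K_\xi]\ge\kappa\int|z|^2\phi .
$$
Adding the last two displays yields $\liminf\epsilon^{-2}(V(\xi)-V(0))\ge\tau\Lambda$.

**Step 3: Building a ridge.** Fix $\delta>0$. We construct continuous probability densities $\Phi_\epsilon\succeq0$, supported on $\theta=O(\epsilon)$, such that
$$
\limsup\big\{\epsilon^m\Phi_\epsilon(0)+\epsilon^{-2}\langle f_0-\Gamma,\Phi_\epsilon\rangle\big\}\le\Lambda+\delta. \tag{17}
$$
Choose $\phi$ within $\delta/2$ of the infimum $\Lambda$. By averaging over rotations, we may take it to be radial. Let $\varrho$ be its Bochner measure, and put
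$$
p_\epsilon=\int P_{\lfloor|s|/\epsilon\rfloor}\,d\varrho(s).
$$
Then $p_\epsilon\succeq0$. By (9) and dominated convergence, $p_\epsilon(\epsilon|z|)\to\phi(z)$ locally uniformly.

Let $\chi_\epsilon$ be the convolution square of the indicator of a cap of radius $R\epsilon$, scaled so that $\chi_\epsilon(0)=1$. For fixed $v>0$, the product $\chi_\epsilon(p_\epsilon+v)$ is positive semi-definite, and it is pointwise non-negative for small $\epsilon$. Normalize it to obtain $\Phi_\epsilon$.

After rescaling, $\Phi_\epsilon$ converges uniformly to the density proportional to $\chi(z/R)(\phi(z)+v)$, where $\chi$ is the normalized autocorrelation of the unit ball. Taking $R$ large and then $v$ small proves (17).

**Step 4: Bounding from above.** Fix $\alpha\in(0,\tau)$ and $A\ge1$, and let $N=\lceil A/\epsilon\rceil$. Choose $k_0$ such that $|\widehat K_0(k)|\le\alpha$ for $k\ge k_0$. By Step 1, $\Gamma$ has degree less than $k_0$.

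Let $Q$ be the projection of $J_N-\Phi_\epsilon$ onto degrees less than $k_0$. Both densities have second moment $O(\epsilon^2)$, so $\|Q\|_\infty=O(\epsilon^2)$. Define
$$
K'=J_N*K_0+\alpha J_N,\qquad K=K'+(\tau-\alpha)(Q+\Phi_\epsilon).
$$
Below degree $k_0$, the eigenvalues of $K$ are $\widehat J_N(\widehat K_0+\tau)\ge0$. The others are $\widehat J_N(\widehat K_0+\alpha)+(\tau-\alpha)\widehat\Phi_\epsilon\ge0$. Thus $K\in\mathcal Z$, and
$$
K(0)\le\tau\Phi_\epsilon(0)+C\alpha N^m+O(1).
$$

By (10), (11) and (16),
$$
\mathcal I[K']\le V(0)-(\tau-\alpha)f_0(0)+CN^{-2}.
$$
Since $K'\to K_0$ in measure, the gradient $f\sigma(K')-f_1$ tends to $\Gamma$ in $L^1$. Adding $(\tau-\alpha)Q$ therefore changes the risk by $(\tau-\alpha)\langle\Gamma,Q\rangle+o(\epsilon^2)$. As $\Gamma\le\Gamma(0)=f_0(0)$,
$$
\langle\Gamma,Q\rangle=\langle\Gamma,J_N-\Phi_\epsilon\rangle\le f_0(0)-\langle\Gamma,\Phi_\epsilon\rangle .
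$$
Finally, add $(\tau-\alpha)\Phi_\epsilon$ and use (11). The terms involving $f_0(0)$ cancel, leaving
$$
\mathcal E[K]\le\tau\langle f_0-\Gamma,\Phi_\epsilon\rangle+CN^{-2}+o(\epsilon^2).
$$
Combining this with (17) and the bound on $K(0)$ gives
$$
\limsup\epsilon^{-2}(V(\xi)-V(0))\le\tau(\Lambda+\delta)+CA^{-2}+C\alpha A^m,
$$
where $C$ does not depend on $\alpha$, $A$ or $\delta$. Let $\alpha\to0$, then $A\to\infty$ and $\delta\to0$.

**Step 5: The norm.** Using $K_\xi$ as a competitor at another penalty $\zeta$ gives
$$
V(\zeta)\le V(\xi)+(\zeta-\xi)T(\xi). \tag{18}
$$
Take $\zeta=(1\pm\delta)\xi$, and let $\xi\to0$ and then $\delta\to0$. This gives $T(\xi)\sim\frac2{m+2}\tau\Lambda\,\xi^{-m/(m+2)}$, as claimed. ∎

**Remark 2.** The following random walk models satisfy the hypothesis of Theorem 5. With $t=\cos\theta$, take
$$
u=\alpha-2t+Bt^2,\qquad f_1=c(e^u-v-t),\qquad L=c(1+v),
$$
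where $c>0$, $0<v<1$ and $B>9/(4(1-v))$. The kernel $K_*=u-\log(1-t)$ has $\Gamma_*=c(v+t)\succeq0$. Its Taylor coefficients of degree at least two are positive, so $\widehat K_*(k)\ge0$ for $k\ge2$. Integration by parts gives $\widehat K_*(1)=1/m-2/(m+1)<0$.

Choose $\alpha$ so that $\widehat K_*(0)=\widehat K_*(1)$. As $m\to\infty$ we have $\alpha\to0$, so $f_1>0$ for large $m$. Lemma 2 then gives $K_0=K_*$. The ratio $\int f_1/L$ tends to $(1-v)/(1+v)$, so $v$ can be adjusted to match the sampler's ratio of positive to negative samples.

## F Proof of Theorem 6

Write $\xi=\xi_n$ and $G_{ij}=\langle\widehat\omega_i,\widehat\omega_j\rangle$. Let $\widetilde{\mathcal R}_n$ be (1) with sampling probabilities $n^{-2}\pi_{ij}$ and $n^{-1}g(\lambda_i)$. All terms are non-negative, so $\mathcal R_n=(1+O_p(s_n))\widetilde{\mathcal R}_n$ uniformly over embeddings.

**Step 1: Bounding from above.** By Theorem 1, we may use $\omega_i=\eta_\xi(\lambda_i)\in\mathbb R^d$. By (7), the penalty terms and the row means of the loss are bounded, and $\int K_\xi^2\le C/\xi$. The resulting risk therefore has variance at most $C/n+C/(n^2\rho_n\xi)=O(1/n)$. Hence
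$$
\widetilde{\mathcal R}_n(\widehat\omega)\le V(\xi)+O_p(r_n). \tag{19}
$$

**Step 2: Sampling the dual kernel.** Let $\zeta=\zeta_n\ge0$ be deterministic. The kernel $H=\Gamma_\zeta/\sqrt{g\otimes g}$ is bounded by $M^2$, and its eigenvalues $\mu_k$ are at least $-\zeta$. Let $H_n$ be the matrix with entries $n^{-1}H(\lambda_i,\lambda_j)1_{i\ne j}$. We claim that
$$
\lambda_{\min}(H_n)\ge-\zeta-O_p(n^{-1/6}). \tag{20}
$$

As in [20], split $H=H'+H''$, where $H'$ contains the eigenvalues with $|\mu_k|>u:=n^{-1/3}$. The orthonormal eigenfunctions $e_k$ satisfy $\sum_k\mu_k^2e_k(x)^2\le M^4$, so
$$
\sum_{|\mu_k|>u}|\mu_k|e_k(x)^2\le C/u .
$$
Put $v(x)=(|\mu_k|^{1/2}e_k(x))_{\mu_k<-u}$. A variance bound in Frobenius norm gives
$$
\Big\|n^{-1}\sum_iv(\lambda_i)v(\lambda_i)^{\mathsf T}\Big\|\le\zeta+O_p(u^{-1}n^{-1/2}).
$$
Deleting the diagonal costs at most $C/(un)$, so (20) holds for $H_n'$. For the remainder, counting closed walks of length four gives
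$$
\mathbb E\operatorname{tr}(H_n'')^4\le C(u^2+n^{-1}+n^{-2}u^{-2}).
$$
Thus $\|H_n''\|=O_p(n^{-1/6})$, proving (20).

**Step 3: Bounding from below.** Put $q_{ij}=\sigma(K_\zeta(\lambda_i,\lambda_j))$ and $Y_{ij}=\pi_{ij}(q_{ij}-a_{ij})1_{i\ne j}$. Given the latent variables, the entries of $Y$ above the diagonal are independent with means $\Gamma_\zeta(\lambda_i,\lambda_j)$. Their absolute values and variances are $O(1/\rho_n)$.

For independent, centered, symmetric $n\times n$ matrices $Z_l$ of norm at most $R$, the matrix Bernstein inequality [19] gives
$$
\mathbb E\Big\|\sum_lZ_l\Big\|\le C\Big(\Big\|\sum_l\mathbb EZ_l^2\Big\|^{1/2}\sqrt{\log n}+R\log n\Big).
$$
Hence $n^{-1}\|Y-\mathbb E[Y\mid\lambda]\|=O_p(r_n)$. Since $G\succeq0$, this and (20) yield
$$
n^{-2}\sum_{i,j}Y_{ij}G_{ij}\ge-(\zeta+O_p(r_n))\widehat T .
$$
The variance calculation of Step 1 also gives $n^{-2}\sum_{i\ne j}\pi_{ij}h(q_{ij})=V(\zeta)+O_p(n^{-1/2})$. Substituting (4) into (19), we obtain
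$$
\frac1{n^2}\sum_{i\ne j}\pi_{ij}\operatorname{kl}(q_{ij},\sigma(G_{ij}))+\big(\xi-\zeta-O_p(r_n)\big)\widehat T\le V(\xi)-V(\zeta)+O_p(r_n).
$$

Taking $\zeta=0$ proves the first assertion, since $\pi_{ij}\ge M^{-1}$ and $r_n=o(\xi)$. For $\zeta>0$, (18) gives $V(\xi)-V(\zeta)\le(\xi-\zeta)T(\zeta)$. Taking $\zeta=(1\pm\epsilon)\xi$ and dividing by $\epsilon\xi$ proves the bounds on $\widehat T$.

**Step 4: The dimension.** With probability tending to one, all degrees are at most $2n\rho_n$. Comparing $\widehat\omega$ with the embedding in which $\widehat\omega_i$ is replaced by zero then gives, uniformly in $i$,
$$
\frac1n\sum_{j\ne i:\,a_{ij}=0}(G_{ij})_++\xi\|\widehat\omega_i\|^2\le C.
$$
In particular, $|G_{ij}|\le C/\xi$. If $\rho_n=O(\xi)$, every row sum of the entrywise positive part of $G$ is therefore $O(n)$.

Split a vector as $x=x_+-x_-$. Positive semi-definiteness and Schur's test give
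$$
x^{\mathsf T}Gx\le2x_+^{\mathsf T}Gx_++2x_-^{\mathsf T}Gx_-\le Cn\|x\|^2 .
$$
Consequently $\operatorname{rank}G\ge\operatorname{tr}G/(Cn)\ge c\widehat T$. ∎
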